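# Uniformly Valid Inference for Causal Effects in DAGs with Hidden Variables: A Wilks Inequality under Primal Fixability

Claude

*Autonomous unpublished manuscript*

## Abstract

Effects identified under treatment primal fixability are usually reported with Wald intervals based on the efficient influence function. When the outcome shares a district with the treatment, the influence function of the average causal effect vanishes at some laws, and Wald intervals can undercover near them. We show that the ordinary profile likelihood interval, with the usual $\chi^2_1$ critical value, remains valid there. For finite-valued data and the unrestricted working model, its coverage is at least the nominal level minus $C(\log d/N)^{1/6}$. Here $d$ is the number of cells, $N$ is the smallest expected cell count, and $C$ depends only on the level. When $N/\log d\to\infty$, its length at every law has the smallest order attainable by a uniformly valid interval in that model. These results rest on an exact Gaussian inequality: for a bilinear function of the means of two independent normal vectors with known covariances, the likelihood ratio statistic is stochastically dominated by $\chi^2_1$, in every dimension and at every parameter value. The inequality also applies to indirect effects with several mediators. Finally, we show that coverage can be arbitrarily close to zero when the likelihood imposes the independence restrictions of the graph.

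## 1 Introduction

In a directed acyclic graph (DAG) with hidden variables, the joint effect of a treatment on all other observed variables is identified exactly when the treatment is primal fixable (Tian and Pearl, 2002). Bhattacharya et al. (2022) derived influence functions for this class, which contains the back-door and front-door models. Guo and Nabi (2024) constructed one-step estimators and targeted minimum loss-based estimators (TMLEs), gave conditions for asymptotic linearity, and reported Wald intervals.

Asymptotic linearity justifies a Wald interval when the influence function is nonzero. For the average causal effect (ACE), this condition fails at some laws with no effect. In the binary front-door model, the ACE is a product of two risk differences, so its gradient vanishes when both are zero. Larger graphs have singularities of higher dimension. An investigator who doubts that there is any effect cannot assume that the true law is far from them.

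Such singularities are familiar from mediation analysis (Sobel, 1982) and algebraic statistics, where likelihood ratio and Wald statistics have nonstandard limits (Drton, 2009; Drton and Xiao, 2016). Miles and Chambaz (2021) gave optimal tests that a product of two coefficients is zero. A confidence interval must also handle every nearby nonzero value. Andrews and Mikusheva (2016) treated curved hypotheses by enlarging the critical value according to their curvature. The closest work is that of Bei and Navjeevan (2026), who constructed uniformly valid minimum-distance intervals under first-order degeneracy and gave conditions under which the usual critical value suffices. To our knowledge, uniform validity of that critical value was known for a product of two scalars but not for general bilinear forms.

We prove it for bilinear forms of any dimension, and we show that this settles the question for finite-valued primal fixable effects in the unrestricted working model. The link is the partition of the variables into the groups $\mathcal L$ and $\mathcal M$ that organizes the estimators of Guo and Nabi. However the groups interleave, the likelihood has one factor for each, and the effect is linear in each factor.

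Our contributions are as follows. *First*, we prove the Gaussian inequality (Theorem 3). A bilinear form is the imaginary part of a complex quadratic, and a localization argument of Klartag (2018) then reduces the problem to rectangular hyperbolas in the plane. *Second*, we transfer the inequality to multinomial data, with an error bound that does not depend on the graph, the effect, or the distance to a singularity (Theorem 4). The number of cells may grow and overlap may deteriorate, provided the expected counts dominate the logarithm of the number of cells. *Third*, under the same condition, we show that the interval has optimal order of length at every law (Theorem 5).

Section 2 describes the bilinear structure and Section 3 defines the intervals. Section 4 states the main results, and Section 5 shows that they can fail under independence restrictions. Section 6 discusses limitations. Proofs are collected in the Appendix.

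## 2 Causal models with hidden variables: From primal fixability to bilinearity

Let $O$ be a vector of finite-valued variables whose state space has $d\ge2$ cells. Unless stated otherwise, a *law* is a strictly positive distribution on these cells.

### 2.1 Factorization into two groups

Let $\mathcal G$ be the acyclic directed mixed graph (ADMG) obtained by projecting a hidden-variable DAG onto $O$. The treatment $A$ is *primal fixable* if its district, meaning its bidirected component, contains none of its children.

Fix a topological order in which $A$ follows its non-descendants and the outcome $Y$ is last. Write $\mathcal X$ for the variables before $A$, $\mathcal L$ for $A$ and the later members of its district, and $\mathcal M$ for the other variables.

**Definition 1.** Assign each of the ordered variables to one of three groups $\mathsf L,\mathsf M,\mathsf K$. For a law $Q$, put
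$$
\ell_Q(o)=\prod_{j\in\mathsf L}Q(o_j\mid o_{<j}),\qquad m_Q(o)=\prod_{j\in\mathsf M}Q(o_j\mid o_{<j}).
$$
A functional $\psi$ is *bilinear* if $\psi(Q)=B(\ell_Q,m_Q)$ for a fixed bilinear form $B$ on real functions of the cells.

The group $\mathsf K$ holds variables whose conditional distributions do not enter $\psi$. We use it only in Section 4.4.

**Lemma 1.** *If $A$ is primal fixable, every linear combination of the probabilities $P(o_{-A}\mid\mathrm{do}(a))$ is identified by a bilinear functional, with $\mathsf L=\mathcal X\cup\mathcal L$ and $\mathsf M=\mathcal M$.*

Indeed, the formula of Tian and Pearl (2002) reads
$$
P(o_{-A}\mid \mathrm{do}(a))=m_P(o_{-A},a)\sum_{a'}\ell_P(o_{-A},a').
$$
Lemma 1 covers potential outcome means and their contrasts, for any number of treatment levels. We evaluate the functional on all laws, whether or not they satisfy the restrictions of $\mathcal G$. This is the *unrestricted working model*.

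### 2.2 First- and second-order variation

Let $\mathcal T_{\mathsf L}(P)\subset L^2(P)$ be spanned by the functions of $O_{\le j}$ with mean zero given $O_{<j}$, for $j\in\mathsf L$. Define $\mathcal T_{\mathsf M}(P)$ likewise. Given orthonormal bases $(e_u)$ and $(e_v)$ of these two spaces, set
$$
\sigma^2=\sum_uB(\ell_Pe_u,m_P)^2+\sum_vB(\ell_P,m_Pe_v)^2,\qquad
\tau^2=\sum_{u,v}B(\ell_Pe_u,m_Pe_v)^2 .
$$
Then $\sigma^2$ is the variance of the nonparametric efficient influence function, and $\tau$ is the Hilbert–Schmidt norm of the mixed second derivative of $\psi$.

**Example 1.** Let $\psi$ be the ACE, suppose $Y\in\mathcal L$, and let $P$ be uniform. Since $m_P$ does not depend on $a$, we have $B(\ell_Q,m_P)=0$ for every $Q$. Since the conditional distribution of $Y$ under $P$ is constant, we also have $B(\ell_P,m_Q)=0$. Thus $\sigma=0$. Every primal fixable graph with the outcome in the treatment's district therefore has a degenerate law.

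## 3 Interval estimation strategies

We observe $n$ independent draws from $P$, with empirical distribution $\hat P$. For $r>0$, let $c(r)=\Pr\{|\mathcal N(0,1)|\le r\}$ be the nominal level. For example, $c(1.96)\approx0.95$.

### 3.1 Wald interval

With saturated nuisance models given the entire past, the plug-in estimator, one-step estimator and TMLE all equal $\psi(\hat P)$. The Wald interval has half-width $r\hat\sigma/\sqrt n$, where $\hat\sigma^2$ is the sample variance of the estimated influence function.

**Lemma 2.** *Consider the ACE in the front-door model with binary $A,M,Y$ and no covariates.*

*(a) For each $r\ge1$, there are laws $P_n$ converging to the uniform law along which the Wald interval with saturated nuisance models has limiting coverage below $c(r)$.*

*(b) At the uniform law, there are nuisance estimates with errors $O(n^{-1/3})$ for which the Wald interval around the one-step estimator has coverage tending to zero.*

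The proof is in Appendix A.7. Part (a) is the familiar failure of the delta method for a product. The estimates in (b) satisfy the product-rate conditions of Guo and Nabi (2024). Their asymptotic linearity results still hold, but the influence function is zero.

### 3.2 Profile likelihood interval

Define
$$
\mathcal R_n(r)=\{Q:\ 2n\,\mathrm{KL}(\hat P\,\|\,Q)\le r^2\},\qquad I_n(r)=\psi(\mathcal R_n(r)).
$$
This is the profile, or empirical, likelihood interval (Wilks, 1938; Owen, 2001). It has no tuning parameter and lies within the parameter space.

**Remark 1.** When no cell is empty, a convenient approximation to $I_n(r)$ is the range of
$$
B\big(\ell_{\hat P}(1+u),\,m_{\hat P}(1+w)\big)
$$
over $u\in\mathcal T_{\mathsf L}(\hat P)$ and $w\in\mathcal T_{\mathsf M}(\hat P)$ with $n\,\mathbb E_{\hat P}(u^2+w^2)\le r^2$. Its endpoints solve two trust-region problems (Moré and Sorensen, 1983). Deleting the cross term $B(\ell_{\hat P}u,m_{\hat P}w)$ gives exactly the Wald interval. Theorems 4 and 5 also hold for this approximation, as shown in Appendix A.5.

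## 4 Coverage properties and length behaviors

### 4.1 An exact Gaussian inequality

Call $f:\mathbb R^p\times\mathbb R^q\to\mathbb R$ *bi-affine* if it has the form
$$
f(x_1,x_2)=f_0+g_1^\top x_1+g_2^\top x_2+x_1^\top\Lambda x_2 .
$$

**Theorem 3.** *Let $f$ be bi-affine and let $X\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is positive definite and block diagonal with respect to $\mathbb R^p\times\mathbb R^q$. For all $p,q,\theta$ and $r>0$,*
$$
\Pr\Big\{\min_{x:\,f(x)=f(\theta)}(X-x)^\top\Sigma^{-1}(X-x)\le r^2\Big\}\ \ge\ c(r).
$$

The proof is in Appendices A.1 and A.2. Equality holds when $f$ is affine and nonconstant, so the bound is sharp.

We do not claim the case $p=q=1$ as new (see Bei and Navjeevan, 2026), though we include a short proof. The reduction to that case uses Klartag's (2018) complex version of the stochastic localization of Eldan (2013). Klartag's own inequality concerns complex-analytic sets and would give a $\chi^2_2$ bound here. We obtain one degree of freedom by applying the planar inequality on each complex line of his decomposition.

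### 4.2 Uniform coverage

Write
$$
N=n\min_oP(o),\qquad \omega=N/\log d .
$$

**Theorem 4.** *For each $R>0$, there is a constant $C_R$ such that*
$$
\Pr\{\psi(P)\in I_n(r)\}\ \ge\ c(r)-C_R\,\omega^{-1/6}
$$
*for every finite state space, bilinear functional $\psi$, law $P$, sample size $n$ and $r\in(0,R]$.*

The proof is in Appendices A.3–A.5. By Lemma 1, one constant serves all primal fixable graphs. The variance $\sigma^2$ may be zero. For tables with comparable cell probabilities, the error vanishes whenever $d\log d=o(n)$.

**Remark 2.** Uniformity over $\psi$ also gives confidence sets for ratios. Let $\psi_1,\psi_2$ be bilinear for the same groups, with $\psi_2(P)\ne0$. The set of $t$ for which $\psi_1(Q)=t\psi_2(Q)$ at some $Q\in\mathcal R_n(r)$ obeys the same coverage bound. To see this, apply Theorem 4 to $\psi_1-t\psi_2$ at the true ratio $t$. Causal risk ratios are an example.

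**Remark 3.** Some condition on expected counts is necessary. For a binomial proportion with expected count just above $r^2/2$, the interval misses whenever the observed count is zero. At $r=1.96$, this has limiting probability about $0.15$.

### 4.3 Optimal length

Define
$$
s_n=\big(\sigma^2/n+\tau^2/n^2\big)^{1/2}.
$$

**Theorem 5.** *Fix $r>0$. Let the state space, the bilinear functional and $P$ vary with $n$, subject to $\omega\to\infty$ and $s_n>0$.*

*(a) The endpoints of $I_n(r)$ are*
$$
\psi(\hat P)\pm\{1+o_P(1)\}\,r\sigma/\sqrt n+O_P(\tau/n).
$$
*In particular, its length is $O_P(s_n)$. If $\tau=o(\sqrt n\,\sigma)$, then $\sqrt n\{\psi(\hat P)-\psi(P)\}/\sigma$ converges in distribution to $\mathcal N(0,1)$, and the coverage tends to $c(r)$.*

*(b) For every $\eta>0$, there is $b_\eta>0$, depending only on $\eta$, with the following property. If confidence sets $J_n$ have coverage at least $1-\alpha-o(1)$ uniformly over all laws $Q\ge P/2$, then*
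$$
\liminf_n{\Pr}_P\{\operatorname{diam}J_n\ge b_\eta s_n\}\ge1-2\alpha-\eta .
$$

The proof is in Appendix A.6. At a fixed law with $\sigma>0$, the interval agrees to first order with the nonparametrically efficient Wald interval. At a fixed degenerate law, its length is $O_P(1/n)$. In both cases, and in the transition between them, no uniformly valid procedure in the working model improves the order.

### 4.4 Special cases and connections to mediation analysis

The mediation formula
$$
\sum_{x,z,y}y\,P(x)\,P(z\mid x,a')\,P(y\mid x,a,z)
$$
is bilinear with $\mathsf L=\{X,Y\}$, $\mathsf M=\{Z\}$ and $\mathsf K=\{A\}$. Theorems 4 and 5 therefore cover natural direct and indirect effects for finite-valued data, with any number of mediators in $Z$. Remark 2 covers the proportion mediated.

Theorem 3 also applies to continuous data when the effect is a bi-affine function of finitely many regular parameters.

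**Corollary 6.** *Let $\hat\theta_n$ estimate $\theta(P)\in\mathbb R^p\times\mathbb R^q$ over classes of distributions $\mathcal P_n$, with $p,q$ fixed. Suppose that along every sequence $P_n\in\mathcal P_n$ there are positive definite, block diagonal matrices $\Sigma_n$ such that*
$$
\Sigma_n^{-1/2}\{\hat\theta_n-\theta(P_n)\}\rightsquigarrow\mathcal N(0,I),\qquad
\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}\to I\ \text{ in probability}.
$$
*Then the interval $\{f(x):(x-\hat\theta_n)^\top\hat\Sigma_n^{-1}(x-\hat\theta_n)\le r^2\}$ covers $f(\theta(P))$ with probability at least $c(r)-o(1)$, uniformly over $P\in\mathcal P_n$ and all bi-affine $f$.*

The proof is in Appendix A.2.

**Example 2.** Consider the front-door graph in Figure 2(a) of Guo and Nabi (2024), where $M\perp X\mid A$. Let $M$ take values $0,\dots,k$, and allow $X$ and $Y$ to be continuous. Writing $\mu$ for the outcome regression, the ACE is
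$$
\sum_{j=1}^k\{P(M=j\mid A=1)-P(M=j\mid A=0)\}\ \mathbb E\{\mu(j,A,X)-\mu(0,A,X)\}.
$$
The first vector of factors can be estimated by proportions, and the second by augmented weighting with a machine learning estimate of $\mu$. Their influence functions are uncorrelated. Corollary 6 applies whenever these estimators satisfy its normal approximation and covariance conditions, even if both vectors are zero. It applies in the same way to the total indirect effect in a correctly specified linear model with several mediators.

## 5 On independence restrictions

Imposing the restrictions of a sparse graph can reduce the asymptotic variance. It can also replace the two linear factors by many, and then Theorem 4 has no general analogue.

**Theorem 7.** *Consider binary variables and the ADMG $A\to M_1\to\cdots\to M_{J-1}\to Y$ with $A\leftrightarrow Y$. Let $I_n^{\mathcal G}(r)$ be the profile likelihood interval for the ACE in the restricted model*
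$$
P(a)\,P(m_1\mid a)\prod_{j=2}^{J-1}P(m_j\mid m_{j-1})\ P(y\mid a,m_{J-1}).
$$
*For all $r,\eta>0$, there are $J$ and laws $P_n$ in this model, converging to the uniform law, along which the coverage of $I_n^{\mathcal G}(r)$ is eventually at most $\eta$.*

The proof is in Appendix A.7. Along the same laws, the unrestricted interval is asymptotically valid by Theorem 4. Thus using correct independence restrictions can destroy uniform coverage.

## 6 Discussion

Primal fixability limits the singularities that a causal effect can have. In the unrestricted working model they are always bilinear, and bilinear singularities can only make the limiting likelihood ratio test conservative. The standard likelihood interval therefore needs no preliminary test for degeneracy and no change of critical value.

Theorems 4 and 5 require finite-valued data and do not cover sparse tables. A bounded continuous outcome can be rounded at random to a finite grid without changing its causal means. Discretizing covariates or mediators, however, introduces bias, and for such data we have only Corollary 6. We have not optimized the exponent $1/6$, and we do not know whether the factor $\log d$ is needed. It also remains open to characterize the restricted graphical models in which the $\chi^2_1$ critical value is uniformly valid.

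# Appendix

## A Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. In Appendices A.3–A.6, constants $C$ depend at most on $R$. We use three published facts.

**(F1)** If $q$ is a polynomial of degree at most two in a Gaussian vector and $\mathbb Eq^2>0$, then $\Pr\{|q|\le t(\mathbb Eq^2)^{1/2}\}\le C\sqrt t$, with $C$ absolute (Carbery and Wright, 2001).

**(F2)** A sum of independent centered variables $X_i$ with total variance one can be coupled to a standard normal variable with mean squared difference at most $C\sum_i\mathbb EX_i^4$ (Rio, 2009). For a standardized binomial variable whose variance before standardizing is $V$, the bound is $C/V$.

**(F3)** If $h$ maximizes a quadratic $q$ with Hessian $H$ over $|h|\le r$, where $r>0$, then $\nabla q(h)=\mu h$ for some $\mu\ge0$ with $\mu I-H\succeq0$ (Moré and Sorensen, 1983).

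### A.1 The planar inequality

**Lemma 8.** *Let $\mathcal S\subset\mathbb R^2$ be a line, a pair of perpendicular lines, or a rectangular hyperbola, and let $\theta\in\mathcal S$. If $X\sim\mathcal N(\theta,\varsigma^2I)$ with $\varsigma\le1$, then $\Pr\{\operatorname{dist}(X,\mathcal S)\le r\}\ge c(r)$.*

*Proof.* The claim is immediate if $\mathcal S$ contains a line through $\theta$. For a hyperbola, we compare its $r$-neighborhood with a strip of half-width $r$ centered at $\theta$, on each circle about $\theta$.

Both sets contain the circles of radius at most $r$. On a circle of radius $\rho>r$, the strip occupies the angle $4\beta$, where $\beta=\arcsin(r/\rho)$. It suffices to show that the neighborhood occupies at least this angle. That statement is invariant under similarities, so take $\mathcal S=\{xy=1\}$ with $\theta$ on its positive branch.

Put $s=\rho\cos\beta$. A point of $\mathcal S$ at distance $s$ from $\theta$ is within $r$ of the arc of half-angle $\beta$ centered on its direction. Choose such points $p_1,p_2$ on the positive branch, on opposite sides of $\theta$. The vectors $p_1-\theta$ and $p_2-\theta$ lie in the open second and fourth quadrants. Let $2\gamma$ be the angle between them, measured through the first quadrant. Strict convexity of the branch gives $\pi/2<2\gamma<\pi$.

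If $\gamma\ge\beta$, the two arcs have disjoint interiors and we are done. Suppose $\gamma<\beta$. Their union is then an arc of half-angle $\gamma+\beta$ about the bisector.

The triangle with vertices $(t_i,1/t_i)$, $i=1,2,3$, has orthocenter $(-1/(t_1t_2t_3),-t_1t_2t_3)$. This classical fact is checked by taking inner products. Hence the orthocenter $p_0$ of the triangle $\theta p_1p_2$ lies on the negative branch. This triangle is isosceles and obtuse at $\theta$. So $p_0-\theta$ points opposite to the bisector and has length $ks$, where
$$
k=|\cos2\gamma|/\cos\gamma .
$$

*Case $k\ge1$.* A point of the circle at angle $\phi$ from $p_0-\theta$ is within $r$ of $p_0$ exactly when $\cos\phi\ge\frac12(k+k^{-1})\cos\beta$. Now
$$
\tfrac12(k+k^{-1})\cos\beta\le k\cos\beta\le\frac{\cos\beta}{\cos\gamma}\le\cos(\beta-\gamma).
$$
Thus the neighborhood contains an arc of half-angle $\beta-\gamma$ opposite the bisector. It is disjoint from the previous arc because $2\beta<\pi$. The two angles add to $4\beta$.

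*Case $k<1$.* The negative branch is connected and unbounded, so it contains a point $p_3$ at distance $s$ from $\theta$. The vector $p_3-\theta$ lies in the open third quadrant. The two angular gaps adjacent to it, ending at $p_1$ and $p_2$, are each smaller than $\pi$. Each leaves an uncovered angle of at most $\pi-2\beta$, and the third gap is fully covered. The covered angle is again at least $4\beta$. ∎

### A.2 Proofs of Theorem 3 and Corollary 6

**Complex coordinates.** Whiten each block, so that $\Sigma=I$. Add unused coordinates to make $p=q$. A singular value decomposition then makes $\Lambda$ diagonal, with entries $\lambda_j$. These operations preserve the statistic. With $z=x_1+ix_2\in\mathbb C^p$, we have $f=f_0+\operatorname{Im}F$, where
$$
F(z)=\sum_j\Big\{(g_{2j}+ig_{1j})z_j+\tfrac12\lambda_jz_j^2\Big\}.
$$

Let $T$ be the closed $r$-neighborhood of $\{f=f(\theta)\}$. For a Hermitian matrix $V\succeq0$, let $\nu_{a,V}$ be the distribution of $a+V^{1/2}(G_1+iG_2)$, where $G_1,G_2$ are independent standard real normal vectors. We prove by induction on the rank of $V$ that
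$$
\nu_{a,V}(T)\ge c(r)\qquad\text{whenever }f(a)=f(\theta)\text{ and }0\preceq V\preceq I. \tag{1}
$$
Theorem 3 is the case $a=\theta$, $V=I$.

**Rank at most one.** Write $V=\varsigma^2ee^*$, with $|e|=1$ and $\varsigma\le1$. The measure is an isotropic normal distribution on the complex line $a+\mathbb Ce$, which is a Euclidean plane. There, $f-f(\theta)$ is the imaginary part of a polynomial of degree at most two in one complex variable. Its zero set contains $a$. Completing the square shows that this set is either the whole plane or one of the sets in Lemma 8. This gives (1).

**Reducing the rank.** Suppose that $V$ has rank at least two. Choose a two-dimensional complex subspace $E$ of its range, and put
$$
\mathcal C=\{z\in a+E:F(z)=F(a)\}.
$$
We first choose a smooth unit vector field $v$, with values in $E$, along which $F$ stays constant starting from $a$.

If $\mathcal C$ contains a complex line through $a$, let $v$ be its constant unit direction. Otherwise, the derivative of $F$ along $E$ vanishes nowhere on $\mathcal C$. Indeed, if it vanished at $z_0\in\mathcal C$, then $F-F(a)$ would be a homogeneous quadratic about $z_0$ in two complex variables. The set $\mathcal C$ would then be a union of lines, one of which contains $a$. We may therefore let $v$ be the normalization of $(\partial_2F,-\partial_1F)$, in orthonormal coordinates on $E$.

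Let $W$ be a complex Brownian motion with independent standard real and imaginary parts, and solve
$$
da_t=v(a_t)\,dW_t,\qquad a_0=a,\qquad V_t=V-\int_0^tv(a_s)v(a_s)^*\,ds .
$$
Since $F$ is holomorphic and $[W,W]=0$, Itô's formula gives
$$
dF(a_t)=F'(a_t)v(a_t)\,dW_t=0 .
$$
The solution stays in the closed set $\mathcal C$, near which $v$ is smooth and bounded. It therefore exists for all time.

Let $t_*$ be the first time that $V_t$ is singular on the range of $V$. The trace decreases at unit speed, so $t_*\le\operatorname{tr}V$. Moreover, $0\preceq V_{t_*}\preceq V$, and $V_{t_*}$ has smaller rank than $V$.

For $w\in\mathbb C^p$, the martingale $\operatorname{Re}(w^*a_t)$ has quadratic variation $w^*(V-V_t)w$. Hence
$$
\exp\{i\operatorname{Re}(w^*a_t)-\tfrac12w^*V_tw\}
$$
is a bounded martingale up to $t_*$. It is also the characteristic function of $\nu_{a_t,V_t}$ at $w$. Optional stopping yields
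$$
\nu_{a,V}=\mathbb E\,\nu_{a_{t_*},V_{t_*}} .
$$
Each measure on the right satisfies (1) by induction. This proves Theorem 3. ∎

**Proof of Corollary 6.** Take arbitrary sequences $P_n$ and $f_n$. Center at $\theta(P_n)$ and whiten by $\Sigma_n$, which preserves bi-affinity. Let $D_n$ be the distance to the resulting level set through zero.

The standardized estimation error $Z_n$ can be coupled to a standard normal vector $G$ so that $|Z_n-G|\to0$ in probability. Every $D_n$ is 1-Lipschitz. Theorem 3 therefore gives
$$
\liminf_n\Pr\{D_n(Z_n)\le r-\delta\}\ge c(r-2\delta)
$$
for $0<\delta<r/2$. With probability tending to one, the estimated ellipsoid contains the ball of radius $r-\delta$ about $Z_n$. Let $\delta\downarrow0$. ∎

### A.3 Coordinates in which the functional is bi-affine

The following coordinates are an orthonormal version of the sequence form of a game tree (von Stengel, 1996).

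Read the variables in order, resolving the value of each by successive two-way splits into nonempty sets. This produces a binary tree whose leaves are the $d$ cells. Identify each node with its set of cells, and assign each internal node to the group of the variable that it splits.

For an internal node $v$ with children $v0,v1$, put $p_v=P(v1)/P(v)$ and
$$
a_v(o)=\frac{\mathbb I(o\in v1)-p_v\,\mathbb I(o\in v)}{\{nP(v)p_v(1-p_v)\}^{1/2}} .
$$
The functions $\sqrt n\,a_v$ have mean zero and are orthonormal in $L^2(P)$. Those in groups $\mathsf L$ and $\mathsf M$ form bases of $\mathcal T_{\mathsf L}(P)$ and $\mathcal T_{\mathsf M}(P)$.

On a child $w$ of $v$, we have $a_v^2=1/\{nP(w)\}-1/\{nP(v)\}$. Summing along a path gives
$$
\sum_va_v(o)^2\le1/N . \tag{2}
$$
Write $v\prec w$ when $v$ is a strict ancestor of $w$. In that case $a_v$ is constant on $w$. For a vector $\xi$ indexed by the internal nodes, and a group $t$, define
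$$
S_t(w;\xi)=\sum_{v\prec w,\ v\in t}\xi_va_v(w),\qquad \|\xi\|_*=\max_{t,w}|S_t(w;\xi)| .
$$
By (2), $\|\xi\|_*\le|\xi|/\sqrt N$.

For a law $Q$ with split probabilities $q_v$, define from the root downward
$$
y_v=(q_v-p_v)\Big\{\frac{nP(v)}{p_v(1-p_v)}\Big\}^{1/2},\qquad
\xi_v=y_v\{1+S_t(v;\xi)\}\quad(v\in t). \tag{3}
$$
At the split from $v$ toward $w$, the ratio of the $Q$ and $P$ probabilities is $1+y_va_v(w)$. By induction, the product of these ratios over the ancestors of $w$ in group $t$ is $1+S_t(w;\xi)$. Consequently,
$$
\frac{Q(w)}{P(w)}=\prod_t\{1+S_t(w;\xi)\},\qquad
\ell_Q=\ell_P(1+S_{\mathsf L}),\qquad m_Q=m_P(1+S_{\mathsf M}). \tag{4}
$$
Conversely, any $\xi$ with all $1+S_t(w;\xi)>0$ determines a unique law through (3). This correspondence is a homeomorphism.

By (4), $\psi(Q)-\psi(P)$ is exactly the bi-affine function
$$
f(\xi)=g^\top\xi+\xi_{\mathsf L}^\top\Lambda\xi_{\mathsf M}=g^\top\xi+\tfrac12\xi^\top H\xi,
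\qquad |g|=\frac{\sigma}{\sqrt n},\quad\|\Lambda\|_F=\frac{\tau}{n}. \tag{5}
$$
The $\mathsf K$ coordinates do not appear and may be attached to either block. The symmetric matrix $H$ has zero diagonal. Its nonzero eigenvalues are the nonzero singular values of $\Lambda$ and their negatives.

**Lemma 9.** *Suppose that $2R/\sqrt N\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Suppose also that $\hat P$ is a law whose coordinates satisfy $\|\hat\xi\|_*\le\varepsilon$. For $r\le R$, the coordinates of $\mathcal R_n(r)$ contain the ball about $\hat\xi$ of radius $r(1-C\varepsilon)$ and lie in the ball of radius $r(1+C\varepsilon)$.*

*Proof.* If $|h|\le2R$, then $\|\hat\xi+h\|_*\le2\varepsilon$, so $\hat\xi+h$ represents a law $Q$. By (4), uniformly over cells, $Q/P$ and $\hat P/P$ are $1+O(\varepsilon)$, and
$$
\frac{Q-\hat P}{P}=\sum_tS_t(\cdot\,;h)+O(\varepsilon)\sum_t|S_t(\cdot\,;h)| .
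$$
Taylor's formula and orthonormality give
$$
2n\,\mathrm{KL}(\hat P\|Q)=\{1+O(\varepsilon)\}\,n\sum_o\frac{\{Q(o)-\hat P(o)\}^2}{P(o)}=\{1+O(\varepsilon)\}|h|^2 .
$$
This proves the first inclusion. It also shows that the region misses the sphere of radius $r(1+C\varepsilon)$. The region is convex in $Q$, hence connected in these coordinates, and it contains $\hat\xi$. The second inclusion follows. ∎

### A.4 A Gaussian coupling

The distance between $\hat\xi$ and a Gaussian vector need not be small when $d$ is large. It is enough to control the values of $f$.

**Lemma 10.** *Let $N^{-1/2}\le\varepsilon\le\varepsilon_0$. On an extension of the probability space, there are a standard normal vector $G$ and a random vector $\xi'$ with the following properties.*

*(i) With probability at least $1-6d\exp(-\varepsilon^2N/16)$, $\hat P$ is a law, $\hat\xi=\xi'$, and $\|\hat\xi\|_*\le\varepsilon$.*

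*(ii) We have $\mathbb E|H\xi'|^2\le C\|\Lambda\|_F^2$ and*
$$
\mathbb E\sup_{|h|\le R}|f(\xi'+h)-f(G+h)|^2\le C\varepsilon^2s_n^2 .
$$

*Proof.* Reveal the splits of the sample one node at a time, ancestors first. Let $n_v$ be the count at $v$. Given the past, $n_{v1}$ is binomial with parameters $n_v$ and $p_v$.

Call the root *good*. Call another node $w$ good if its parent is good and $|S_t(w;\hat\xi)|\le\varepsilon$ for all $t$. At a good internal node, (4) gives $n_v=\{1+O(\varepsilon)\}nP(v)$. So (3) is well defined there and reads
$$
\hat\xi_v=\kappa_vT_v,\qquad T_v=\frac{n_{v1}-n_vp_v}{\{n_vp_v(1-p_v)\}^{1/2}} .
$$
Here $\kappa_v=1+O(\varepsilon)\le2$ is determined by the past. Both children have expected count at least $N$, so $n_vp_v(1-p_v)\ge N/4$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$, together with (2), now gives
$$
\mathbb E\big[\exp\{\lambda\hat\xi_va_v(o)\}\mid\text{past}\big]\le\exp\{4\lambda^2a_v(o)^2\}
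\qquad(|\lambda|\le N/4)
$$
at good nodes. Fix a cell $o$ and a group, and sum $\hat\xi_va_v(o)$ over the good nodes of that group. The exponential maximal inequality, with $\lambda=\pm\varepsilon N/8$, shows that some partial sum exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2N/16)$. A union bound shows that all nodes are good with the probability stated in (i).

At a good node, use (F2) conditionally on the past to couple $T_v$ to a standard normal $G_v$, and set $\xi'_v=\hat\xi_v$. At any other node, draw an independent standard normal $G_v$ and set $\xi'_v=G_v$. The $G_v$ are independent, and (i) follows.

Both $\xi'_v$ and $\Delta_v=\xi'_v-G_v$ are martingale differences. Their conditional variances are at most $4$ and $C\varepsilon^2$, respectively. Write $u<v$ for the order of revelation. Since $H$ has zero diagonal,
$$
f(\xi')-f(G)=\sum_v\Delta_v\Big(g_v+\sum_{u<v}H_{uv}\xi'_u\Big)+\sum_vG_v\sum_{u<v}H_{uv}\Delta_u .
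$$
Apply martingale orthogonality first to the outer sums and then to the inner sums. The second moment is at most $C\varepsilon^2(|g|^2+\|\Lambda\|_F^2)$.

Orthogonality also gives $\mathbb E|H\xi'|^2\le C\|\Lambda\|_F^2$ and $\mathbb E|H\Delta|^2\le C\varepsilon^2\|\Lambda\|_F^2$. Finally,
$$
f(\xi'+h)-f(G+h)=f(\xi')-f(G)+h^\top H\Delta ,
$$
which proves (ii). ∎

### A.5 Proof of Theorem 4

We first show that, for any $x$ and $\rho,\delta>0$,
$$
\max_{|h|\le\rho+\delta}f(x+h)\ \ge\ \max_{|h|\le\rho}f(x+h)+\tfrac13\delta\,|\nabla f(x)| . \tag{6}
$$
Let $h$ attain the maximum on the right, and take $\mu$ from (F3). The spectrum of $H$ is symmetric, so $\|H\|\le\mu$. Hence
$$
|\nabla f(x)|=|\mu h-Hh|\le2\mu|h|=2|\nabla f(x+h)| .
$$
One block of $\nabla f(x+h)$ has norm at least $|\nabla f(x+h)|/\sqrt2$, and $f$ is affine in that block. Moving a distance $\delta$ along this block of the gradient proves (6).

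If $s_n=0$, then $\psi$ is constant and there is nothing to prove. Otherwise rescale $\psi$ so that $s_n=1$. By enlarging $C_R$, we may assume that $\omega$ exceeds any fixed constant depending on $R$. Put
$$
\delta=\omega^{-1/6},\qquad\varepsilon=\delta^{5/2},\qquad r_1=r(1-C\varepsilon),
$$
where $C$ is the constant of Lemma 9. Since $N\ge\omega\log2$, the conditions on $\varepsilon$ in Lemmas 9 and 10 hold. We may also assume $r_1>\delta$, because otherwise $c(r)\le C\delta$.

Consider four events.

1. The event in Lemma 10(i). It fails with probability at most $6d^{\,1-\omega^{1/6}/16}\le C\delta$.
2. The event $\sup_{|h|\le R}|f(\xi'+h)-f(G+h)|\le\delta^2/3$. By Lemma 10(ii), it fails with probability at most $C\varepsilon^2/\delta^4=C\delta$.
3. The event $|\nabla f(G)|\ge\delta$. The quadratic $|\nabla f(G)|^2$ has mean $|g|^2+2\|\Lambda\|_F^2\ge1$. By (F1), this event fails with probability at most $C\delta$.
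4. The event that $f$ has a zero within $r_1-\delta$ of $G$. By Theorem 3, its probability is at least $c(r_1-\delta)\ge c(r)-C\delta$.

Suppose that all four occur. Applying (6) to $f$ and to $-f$ shows that the range of $f(G+h)$ over $|h|\le r_1$ contains $[-\delta^2/3,\delta^2/3]$. By the first two events and continuity, $f(\hat\xi+h)=0$ for some $|h|\le r_1$. By Lemma 9, this point represents a law $Q\in\mathcal R_n(r)$, and $\psi(Q)=\psi(P)$. ∎

For Remark 1, note that every observed count is at least $N/2$ on the first event. Apply Lemma 9 again, with $\hat P$ as the base law. It shows that the approximate interval lies between $I_n(r(1-C\varepsilon))$ and $I_n(r(1+C\varepsilon))$. The coverage bound and the endpoint expansion below therefore hold for it as well.

### A.6 Proof of Theorem 5

**Part (a).** Take $R=r$ and $\varepsilon=\omega^{-5/12}$. On the event in Lemma 10(i),
$$
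\sup_{|h|\le2r}|f(\hat\xi+h)-f(\hat\xi)-g^\top h|\le2r|H\xi'|+2r^2\|H\|=O_P(\tau/n).
$$
Lemma 9 and (5) give the endpoint expansion. Lemma 10(ii) also gives
$$
\psi(\hat P)-\psi(P)=g^\top G+O_P(\tau/n)+o_P(s_n),
$$
which proves the remaining claims.

**Part (b).** Rescale so that $s_n=1$. Let $\tilde g$ be the block of $g$ with the larger norm, padded with zeros. Let $H_+$ be the positive part of $H$. For fixed $t\in(0,1/4]$, draw
$$
\xi\sim\mathcal N(0,\Gamma),\qquad\Gamma=t(H_++\tilde g\tilde g^\top).
$$
Then $\|\Gamma\|_F\le2t$, and the $\mathsf K$ coordinates of $\xi$ are zero.

*The functional moves.* Since $\tilde g^\top H\tilde g=0$, we have $\mathbb Ef(\xi)=t\|\Lambda\|_F^2/2$. The linear and quadratic parts of $f(\xi)$ are uncorrelated, so
$$
\operatorname{Var}f(\xi)\ge g^\top\Gamma g\ge t|g|^4/4 .
$$
Thus $\mathbb Ef(\xi)^2\ge t^2/8$, and (F1) gives
$$
\Pr\{|f(\xi)|<t^2\}\le C\sqrt t . \tag{7}
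$$

*The perturbations are laws.* Let $\Omega=\{\|\xi\|_*\le1/4\}$. There are at most $4d$ nonzero sums $S_{\mathsf L}(w;\xi)$ and $S_{\mathsf M}(w;\xi)$. Each is normal with variance at most $1/N$. Hence $\Pr(\Omega^c)\le8d\,e^{-N/32}\to0$.

Write $u=S_{\mathsf L}(\cdot\,;\xi)$ and $w=S_{\mathsf M}(\cdot\,;\xi)$ as functions of the cell. On $\Omega$, both
$$
Q_\xi=P(1+u)(1+w)\qquad\text{and}\qquad Q'_\xi=P(1+u+w)
$$
are laws bounded below by $P/2$, and $\psi(Q_\xi)-\psi(P)=f(\xi)$.

*The product term is undetectable.* Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{TV}(Q_\xi^n,Q_\xi'^{\,n})^2\le n\sum_oP(o)u(o)^2w(o)^2 .
$$
Let $a_{\mathsf L}(o)$ and $a_{\mathsf M}(o)$ be the two blocks of $(a_v(o))_v$, padded with zeros. By Gaussian fourth moments and (2),
$$
\mathbb E\,u(o)^2w(o)^2\le\tfrac32\big\{(a_{\mathsf L}^\top\Gamma a_{\mathsf L})^2+(a_{\mathsf M}^\top\Gamma a_{\mathsf M})^2\big\}
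\le\frac{3}{2N}\big\{|\Gamma a_{\mathsf L}|^2+|\Gamma a_{\mathsf M}|^2\big\}.
$$
Multiply by $nP(o)$ and sum over cells. By orthonormality, the result is $3\|\Gamma\|_F^2/(2N)$, which tends to zero.

*The mixture is close to $P^n$.* Let $\bar Q$ and $\bar Q'$ be the mixtures of $Q_\xi^n$ and $Q_\xi'^{\,n}$, conditional on $\Omega$. We have just shown that $\mathrm{TV}(\bar Q,\bar Q')\to0$. For an independent copy $\tilde\xi$,
$$
1+\chi^2(\bar Q'\|P^n)
=\mathbb E\big[(1+\xi^\top\tilde\xi/n)^n\mid\xi,\tilde\xi\in\Omega\big]
\le\frac{\mathbb E\,e^{\xi^\top\tilde\xi}}{\Pr(\Omega)^2}
=\frac{\det(I-\Gamma^2)^{-1/2}}{\Pr(\Omega)^2}
\le\frac{e^{4t^2}}{\Pr(\Omega)^2}.
$$
Therefore $\mathrm{TV}(\bar Q,P^n)\le Ct+o(1)$.

By coverage and (7), under $\bar Q$ the set $J_n$ contains a point at distance at least $t^2$ from $\psi(P)$ with probability at least $1-\alpha-C\sqrt t-o(1)$. The same bound, with a larger $C$, holds under $P^n$. Under $P^n$, the set also contains $\psi(P)$ with probability at least $1-\alpha-o(1)$. Choose $t$ so that $C\sqrt t\le\eta$, and put $b_\eta=t^2$. ∎

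### A.7 Proofs of Lemma 2 and Theorem 7

Consider the chain in Theorem 7, which for $J=2$ is the front-door model. Write $M_0=A$ and $M_J=Y$. The ACE is $\prod_{j=1}^J\beta_j$. For $j<J$, $\beta_j$ is the risk difference of $M_j$ given $M_{j-1}$. The last factor $\beta_J$ is the corresponding risk difference for $Y$, standardized over $A$.

Let $P^{(b)}$ be the Markov chain in which $A$ is a fair coin and
$$
P^{(b)}(M_j=1\mid\text{past})=\tfrac12+b\,(M_{j-1}-\tfrac12).
$$
Then every $\beta_j$ equals $b$. At the uniform law, the maximum likelihood estimators $\hat\beta_j$ have the orthonormal influence functions $(2M_{j-1}-1)(2M_j-1)$. Along $P_n=P^{(\vartheta/\sqrt n)}$, we therefore have
$$
\sqrt n\,\hat\beta\rightsquigarrow X=\vartheta\mathbf 1+G,\qquad G\sim\mathcal N(0,I_J). \tag{8}
$$

**Proof of Lemma 2(a).** For $J=2$, the Wald statistic converges in distribution to $(X_1X_2-\vartheta^2)/|X|$. Put $\lambda=\sqrt2\,\vartheta$ and rotate to independent variables $U\sim\mathcal N(\lambda,1)$ and $V\sim\mathcal N(0,1)$. The limiting coverage event is
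$$
|U^2-V^2-\lambda^2|\le2r(U^2+V^2)^{1/2}.
$$
As $\lambda\to\infty$, we may restrict to $U>0$ and $|V|\le\lambda^{1/10}$, at a cost smaller than any power of $1/\lambda$. Solving the two quadratic inequalities gives $u_-\le U\le u_+$, where
$$
u_\pm^2=\big\{(r^2+\lambda^2+2V^2)^{1/2}\pm r\big\}^2-V^2 .
$$
Taylor expansion yields
$$
u_\pm-\lambda=\pm r+\frac{r^2+V^2}{2\lambda}\pm\frac{rV^2}{2\lambda^2}+O\{(1+V^4)\lambda^{-3}\}.
$$
Expand the normal distribution function at $\pm r$ and integrate over $V$. With $\varphi$ the standard normal density, the coverage is
$$
c(r)-\frac{r\varphi(r)(r^4+2r^2-1)}{4\lambda^2}+O(\lambda^{-3}).
$$
For $r\ge1$, this is below $c(r)$ once $\lambda$ is large enough. ∎

**Proof of Lemma 2(b).** Use the nuisances of $P^{(b)}$, with $b=n^{-1/3}$, as the estimates. The estimated influence function is $b(\phi_1+\phi_2)$, where
$$
\phi_1=2(2A-1)\{M-P^{(b)}(M=1\mid A)\},\qquad
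\phi_2=\frac{(2M-1)\{Y-P^{(b)}(Y=1\mid M)\}}{P^{(b)}(M\mid A)} .
$$
These functions are bounded. Under the uniform law, their means are $-b$ and $-b/(1-b^2)$. The one-step estimator adds the sample mean of $b(\phi_1+\phi_2)$ to $b^2$, so it equals $-n^{-2/3}\{1+o_P(1)\}$. The half-width of the interval is $O(b/\sqrt n)=O(n^{-5/6})$. The interval therefore excludes the true value zero with probability tending to one. ∎

**Proof of Theorem 7.** For fixed $J$, the restricted model is regular at the uniform law, and its log likelihood is concave in the conditional probabilities. By its quadratic expansion, with probability tending to one, every law in the likelihood region satisfies $\sqrt n\,|\beta-\hat\beta|\le2r$. By (8) and the portmanteau theorem, the upper limit of the coverage is at most the probability of the closed event
$$
\prod_{j=1}^J\Big(1+\frac{G_j+h_j}{\vartheta}\Big)=1\quad\text{for some }|h|\le2r . \tag{9}
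$$

Take $\vartheta=J^{1/4}$ and let $J\to\infty$. With probability tending to one, $|G_j+h_j|\le\vartheta/2$ for all $j$ and all $|h|\le2r$. For $|x|\le1/2$, we have $\log(1+x)\le x-x^2/4$. Uniformly in $h$, the logarithm of the product is thus at most
$$
\frac{|\sum_jG_j|+2r\sqrt J}{\vartheta}-\frac{(|G|-2r)_+^2}{4\vartheta^2}
=O_P(J^{1/4})-\tfrac14J^{1/2}\{1+o_P(1)\}.
$$
This is negative with probability tending to one. The probability of (9) is therefore below $\eta$ for large enough $J$. ∎
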